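# One Draw From a Schrödinger Bridge: The Minimax Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stromme (2023) showed that $n$ samples from each of two distributions can be turned into one approximate draw from the Schrödinger bridge between them. His sampler solves a whole entropic transport problem and keeps one pair. We ask whether a single draw can be had from fewer samples, and show that in the worst case it essentially cannot. For marginals on the unit ball of $\mathbb R^d$, inverse regularization $\eta$, and $\eta^{\max(2,d/2)}\le n\le e^{c\eta}$, the minimax relative entropy over all samplers has order $\eta/\sqrt n$ if $d=3$, and order $\eta^{d/4}n^{-1/2}\log^{1-d/4}(e+n\eta^{-d/2})$ if $d\ge5$. For $d=2,4$ it is $\eta/\sqrt n$ up to powers of $\log\eta$. The lower bound holds even if only the position at time $1/2$ is requested. It combines a log-convexity property shared by all samplers with marginals supported on fractal chains. The upper bound is attained by the plug-in sampler.

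## 1 INTRODUCTION

When a population is observed at two times and its individuals cannot be tracked, a standard model for the motion in between is the Schrödinger bridge (Léonard, 2014). For distributions $\mu,\nu$ on $\mathbb R^d$ and $\eta>0$, let $S_\star$ and $\pi_\star$ be the value and the solution of the entropic optimal transport (OT) problem

$$\min_{\pi\in\Pi(\mu,\nu)}\ \mathbb E_\pi[\|x-y\|^2]+\frac1\eta\mathrm{KL}(\pi\,\|\,\mu\otimes\nu).\tag{1.1}$$

The bridge $D_\star$ is the law of the path obtained by drawing endpoints from $\pi_\star$ and interpolating by a Brownian bridge with variance parameter $1/(2\eta)$.

### 1.1 The Plug-in Sampler

Stromme (2023) posed the problem of sampling from $D_\star$ given only $n$ samples from each marginal. His procedure solves (1.1) between the empirical measures, draws one pair from the solution, and interpolates. Its output law $\hat D_n$ satisfies

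$$\mathrm{KL}(\hat D_n\,\|\,D_\star)\lesssim \eta^{\lceil 5d/4\rceil+3}/\sqrt n$$

for $1$-subGaussian marginals and $\eta\ge1$. He also observed that a factor $\eta^{\Omega(d)}$ cannot be avoided when *estimating* the entropic OT map.

### 1.2 Is Sampling Easier Than Learning?

Lower bounds for estimation do not transfer to sampling. The time-$0$ marginal of $D_\star$ is hard to estimate, yet one observation is an exact draw from it.

There is also a concrete reason to hope for savings. A sampler needs only one good pair among $n^2$ candidates, and may take it from a region where the data happen to be plentiful. The bridge has spatial resolution $\eta^{-1/2}$, so there are about $\eta^{d/2}$ regions, and the birthday paradox suggests that $\eta^{d/4}$ samples might be enough. We therefore ask: *how many samples does one draw from the bridge require?*

### 1.3 Contributions

Put $L:=\log(e+n\eta^{-d/2})$ and

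$$r_{n,\eta}:=\begin{cases}\eta/\sqrt n,& 2\le d\le4,\\ \eta^{d/4}L^{1-d/4}/\sqrt n,& d\ge5.\end{cases}\tag{1.2}$$

Theorem 4 shows that for $d\ge3$ and $n\le e^{c\eta}$, every sampler has worst-case error at least of order $1\wedge r_{n,\eta}$. This is so even if it outputs only the position at time $1/2$. Theorem 6 shows that the plug-in sampler attains this rate, including the negative power of $L$. The lower bound loses a factor $\log^2\eta$ when $d=2$, and the upper bound loses a factor $\log\eta$ when $d=4$.

In particular, one draw at a small constant accuracy costs $\eta^{\max(2,d/2)}$ samples, up to logarithms when $d=2,4$. So there is no birthday saving. In dimensions two and three the cost even exceeds the number of regions by a power of $\eta$. The reason is that a long fractal chain can turn a barely detectable imbalance of mass into a large change in the bridge.

### 1.4 Related Work

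Sample complexity bounds for entropic OT begin with Genevay et al. (2019) and Mena and Niles-Weed (2019). Rigollet and Stromme (2022) give dimension-free bounds that are exponential in $\eta$. González-Sanz et al. (2026) give bias and variance bounds with explicit dependence on the regularization. The preprint *Minimax estimation in entropic optimal transport* (2026) treats minimax estimation of the cost and of the coupling density, and Pooladian and Niles-Weed (2024) estimate the drift of the bridge. All of these concern estimation. Boïté et al. (2026) and Jeon (2026) analyze the un-regularized plug-in sampler for discrete targets. We know of no earlier lower bound that applies to all samplers.

Our upper bound chains over convex potentials, as in Chizat et al. (2020). We do not claim the resulting power of $\eta$ as new. The new step is a separate treatment of the scales below $\sqrt{L/\eta}$, which yields the factor $L^{1-d/4}$. It borrows the parametrization of monotone sets by Minty (1962) and the rounding step of Altschuler et al. (2017).

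Our lower bound is a hypercube argument in the style of Assouad, with a multiplicative three-point inequality in place of two-point testing. That positivity limits what a sampler can do is familiar from polynomials with positive coefficients (Lorentz, 1963) and from Bernoulli factories (Nacu and Peres, 2005). Our chains are discrete relatives of the arc of critical points along which the function of Whitney (1935) is not constant.

## 2 PRELIMINARIES

### 2.1 Notation and Definitions

The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $d$. We write $\beta(f)=\int f\,\mathrm d\beta$. The empirical measures of independent samples of size $n$ are $\hat\mu_n,\hat\nu_n$, and $\hat S_n$ is the value of (1.1) between them.

The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. It is at most $\mathrm{KL}(P\|Q)$ and at most $2\,\mathrm{TV}(P,Q)$. For every event $A$,

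$$P(A)\le2Q(A)+2H^2(P,Q).\tag{2.1}$$

### 2.2 Duality and the Midpoint of the Bridge

For compactly supported marginals, $\pi_\star$ is the unique coupling with a density of the form

$$\frac{\mathrm d\pi_\star}{\mathrm d(\mu\otimes\nu)}(x,y)=e^{\eta(f(x)+g(y)-\|x-y\|^2)},\tag{2.2}$$

and $S_\star=\mu(f)+\nu(g)$ (Csiszár, 1975). Consequently, the objective in (1.1) at a coupling $\pi$ equals $S_\star+\eta^{-1}\mathrm{KL}(\pi\|\pi_\star)$.

Let $M_\star$ be the time-$1/2$ marginal of $D_\star$. It is the law of $(x+y)/2+\xi$, where $(x,y)\sim\pi_\star$ and $\xi\sim\mathcal N(0,I/(8\eta))$ are independent.

### 2.3 Previous Results

**Theorem 1** (Stromme, 2023, Theorem 5). *If $\mu,\nu$ have finite second moments and finite entropy, then $\mathrm{KL}(\hat D_n\|D_\star)\le\eta\,\mathbb E[\hat S_n-S_\star]$.*

**Theorem 2** (Bronshtein, 1976). *Let $\mathcal F_R$ be the class of convex $2R$-Lipschitz functions on $[-R,R]^d$ that vanish at $0$. Its covering numbers in the uniform norm satisfy $\log N(\mathcal F_R,u)\lesssim(R^2/u)^{d/2}$.*

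### 2.4 Assumptions

We take $d\ge2$. Suprema over $\mu,\nu$ range over distributions on the unit ball with finite entropy. In Sections 4 and 5 we dilate space by $\sqrt\eta$. The marginals then lie in the ball of radius $\sqrt\eta$, the regularization parameter becomes $1$, and $\xi\sim\mathcal N(0,I/8)$.

## 3 MAIN RESULTS

### 3.1 A Lower Bound for Every Sampler

**Definition 3** (Samplers and their risks). *A sampler is a Markov kernel that takes $n$ samples from each marginal to an output. It may depend on $d,n,\eta$, but not on $\mu,\nu$. Let $Q_{\mu,\nu}$ be the law of its output, with the samples integrated out. Set*

$$\mathcal R_{\rm path}:=\inf\sup_{\mu,\nu}\mathrm{KL}(Q_{\mu,\nu}\|D_\star),\qquad \mathcal R_{\rm mid}:=\inf\sup_{\mu,\nu}H^2(Q_{\mu,\nu},M_\star),$$

*where the infima are over samplers that output a path and a point of $\mathbb R^d$, respectively.*

No computational restriction is imposed, and the output need not pass through observed points. By data processing, $\mathcal R_{\rm mid}\le\mathcal R_{\rm path}$.

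**Theorem 4.** *There is $c=c(d)>0$ such that, for $\eta\ge1/c$ and $1\le n\le e^{c\eta}$,*

$$\mathcal R_{\rm mid}\gtrsim1\wedge r_{n,\eta}\quad(d\ge3),\qquad \mathcal R_{\rm mid}\gtrsim1\wedge\frac{r_{n,\eta}}{\log^2\eta}\quad(d=2).$$

A restriction of the form $\log n\lesssim\eta$ is necessary. Indeed, Theorem 1 and the bias bound of Rigollet and Stromme (2022) give $\mathcal R_{\rm path}\le e^{C\eta}/n$ for $\eta\ge1$, in every dimension.

Our construction also shows that this exponential cannot be removed from a dimension-free bound, and that adaptive stopping does not help at constant accuracy.

**Corollary 5.** *Suppose a procedure requests samples adaptively. Suppose that for every $\mu,\nu$ it uses at most $\bar n$ samples in expectation and has output law within total variation $1/500$ of $M_\star$.*

1. *If $d\ge3$ and $\eta\ge C(d)$, then $\bar n\gtrsim\eta^{\max(2,d/2)}$.*
2. *If $d\ge\eta\ge C$, with $C$ an absolute constant, then $\bar n\ge e^{\eta/200}$.*

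### 3.2 Optimality of the Plug-in Sampler

**Theorem 6.** *For $n\ge1$, $1\le t\le\eta$, and all $\mu,\nu$ on the unit ball,*

$$\eta\,\mathbb E[\hat S_n-S_\star]\lesssim\frac1{\sqrt n}\int_t^{2\eta}\Big(\frac\eta u\Big)^{d/4}\mathrm du+e^{8dt}\Big(\frac{\eta^{d/2}}n\Big)^{3/4}.\tag{3.1}$$

**Corollary 7.** *Let $d=3$ or $d\ge5$. For $\eta\ge1/c$ and $\eta^{\max(2,d/2)}\le n\le e^{c\eta}$,*

$$\mathcal R_{\rm mid}\asymp\mathcal R_{\rm path}\asymp\sup_{\mu,\nu}\mathrm{KL}(\hat D_n\|D_\star)\asymp\sup_{\mu,\nu}\eta\,\mathbb E[\hat S_n-S_\star]\asymp r_{n,\eta}.$$

*In the same range and up to constants, all four quantities lie between $r_{n,\eta}/\log^2\eta$ and $r_{n,\eta}$ if $d=2$, and between $r_{n,\eta}$ and $r_{n,\eta}\log\eta$ if $d=4$.*

*Proof.* By Theorem 1 the four quantities are in increasing order, and Theorem 4 bounds the first from below.

In (3.1), take $t=\max(1,L/(64d))$, which is at most $\eta$ for small $c$. Since $\eta^{d/2}/n\lesssim e^{-L}$, the second term is $\lesssim e^{-L/8}\eta^{d/4}/\sqrt n\lesssim r_{n,\eta}$. The integral is $\lesssim\eta$ for $d\le3$, $\lesssim\eta\log\eta$ for $d=4$, and $\lesssim\eta^{d/4}t^{1-d/4}$ for $d\ge5$. □

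The fourth quantity measures learning. Let $p_n$ and $p_\star$ be the densities (2.2) of the empirical plan $\hat\pi_n$ and of $\pi_\star$. Then $\eta\,\mathbb E[\hat S_n-S_\star]=\mathbb E\,\hat\pi_n(\log(p_n/p_\star))$. In the worst case, therefore, producing one midpoint is as hard as learning the coupling density across the whole sample.

## 4 PROOF OF THEOREM 4

The hard instances consist of many copies of one gadget: two heavy atoms joined by a chain of $k-1$ light atoms of mass $w$. If the heavy atoms are balanced, almost nothing moves. If they are out of balance by $w$, each light atom moves one step. An imbalance $w$ thus changes the bridge by about $kw$.

For this to happen, the chain must have no profitable shortcut for the quadratic cost. It must also fit in a small ball. The next lemma, proved in Section 4.4, provides both properties.

**Lemma 8.** *Let $m\in\{2,3\}$ and $K\ge1$. There are an integer $k\in[K,CK]$ and points $0=p_1,\dots,p_{k-1}\in\mathbb Z^m$ with the following properties, where $C$ is absolute.*

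*(a) $1\le\|p_{i+1}-p_i\|\le12$ for all $i$.*

*(b) For $i<j$, $\ \|p_j-p_i\|^2\ge\sum_{l=i}^{j-1}\|p_{l+1}-p_l\|^2+2(j-i-1)$.*

*(c) The first coordinate is minimized at $p_1$ and maximized at $p_{k-1}$.*

*(d) The squared diameter is at most $Ck$ if $m=3$, and at most $Ck\log^2k$ if $m=2$.*

Take $m=\min(d,3)$ and identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^d$. Fix $\delta=10^{-3}$. We will choose large absolute constants, first $\lambda$ and then $k_0$ and $C_1$.

For $k\ge k_0$ as in Lemma 8 and $0<w\le1/k$, put $\ell=\log(1/w)$ and define the *sites*

$$z_i=\sqrt\lambda\,p_i\quad(0<i<k),\qquad z_0=z_1-\sqrt\ell\,e_1,\qquad z_k=z_{k-1}+\sqrt\ell\,e_1.$$

We call $z_0,z_k$ the *ends* and the other sites *interior*. The squared diameter $V$ of this set satisfies

$$k+\ell\le V\le\begin{cases}C(k+\ell),&m=3,\\ C(k\log^2k+\ell),&m=2.\end{cases}\tag{4.1}$$

**Proposition 9.** *Suppose that $V<\eta/4$, and that $o_1,\dots,o_G$ lie in the ball of radius $\sqrt\eta/2$ and satisfy*

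$$\sum_{g'\ne g}e^{-\|o_g-o_{g'}\|^2/2}\le e^{-C_1V}\quad\text{for every }g.\tag{4.2}$$

*If $nw^2\le G$, then $\mathcal R_{\rm mid}\ge kw/120$.*

### 4.1 Choice of Parameters

*Proof of Theorem 4.* For $d\le4$, take $G=1$ and $w=\min(1/k,n^{-1/2})$. Let $k$ be comparable to a small multiple of $\eta$ if $d=3,4$, and of $\eta/\log^2\eta$ if $d=2$. Since $\ell\le\log k+c\eta/2$, (4.1) gives $V<\eta/4$ for small $c$. Proposition 9 then gives $\mathcal R_{\rm mid}\gtrsim1\wedge(k/\sqrt n)$.

Now let $d\ge5$. There are constants $c_1,c_2>0$ depending on $d$ with the following property. Whenever $\ell\le k\le c_2\eta$, we have $V<\eta/4$, and a grid whose spacing is a large multiple of $\sqrt k$ provides $G\ge c_1(\eta/k)^{d/2}$ centers satisfying (4.2). Set

$$w=\min\Big\{\frac1k,\ \Big(\frac{c_1(\eta/k)^{d/2}}n\Big)^{1/2}\Big\}.$$

Then $\ell\le L/2+(d/4)\log k+C(d)$. Hence $\ell\le k$ if we choose $k$ comparable to a large multiple of $L$. As $L\le c\eta+2$, we also have $k\le c_2\eta$ for small $c$. Finally, $kw\asymp1\wedge r_{n,\eta}$. □

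*Proof of Corollary 5.* Stop the procedure after $n=\lceil500\bar n\rceil$ samples. By Markov's inequality, the resulting sampler has total variation error at most $2/500$. Thus $\mathcal R_{\rm mid}\le1/125$, and Proposition 9 with $w=1/k$ forces $n>k^2G$.

For the first claim, use $k\asymp\eta$ and $G=1$, or $k\asymp1$ and $G\asymp\eta^{d/2}$. For the second, let $k$ be an absolute constant. By a volume bound, the ball of radius $\sqrt\eta/2$ contains $2^d$ points at mutual distance at least $\sqrt\eta/4$. Any $G=\lfloor e^{\eta/100}\rfloor$ of them satisfy (4.2) when $\eta$ is large. □

### 4.2 Proof of Proposition 9

Write $[i,j]$ for the unit mass at $(z_i,z_j)$. A gadget has three states:

$$\gamma_+=[0,0]+[k,k]+w\sum_{i=0}^{k-1}[i,i+1],\qquad \gamma_-=[0,0]+[k,k]+w\sum_{i=0}^{k-1}[i+1,i],$$

$$\gamma_0=\sqrt{1+w}\,\big([0,0]+[k,k]\big)+w\sum_{i=1}^{k-1}[i,i].$$

The marginals of $\gamma_+$ are $(1+w,w,\dots,w,1)$ and $(1,w,\dots,w,1+w)$, and $\gamma_-$ exchanges them. So *each marginal of $\gamma_0$ is the geometric mean of the corresponding marginals of $\gamma_+$ and $\gamma_-$.* All three total masses lie in $[2,3]$. That of $\gamma_\pm$ exceeds that of $\gamma_0$ by $(\sqrt{1+w}-1)^2\le w^2/4$.

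For $\theta\in\{+,0,-\}^G$, translate a copy of $\gamma_{\theta_g}$ by $(o_g,o_g)$ for each $g$. Sum the copies and divide by the total mass $Z_\theta\in[2G,3G]$. Call the result $\pi^\circ_\theta$, and call its marginals $\mu_\theta,\nu_\theta$.

Let $\pi_\theta$ be the entropic OT plan between these marginals. Let $M_\theta^\circ$ and $M_\theta$ be the laws of $(x+y)/2+\xi$ under $\pi_\theta^\circ$ and $\pi_\theta$. We work with these atomic marginals and remove the atoms at the end. The following estimate is proved in Section 4.3.

**Lemma 10.** *For every $\theta$, $\ \mathrm{KL}(\pi_\theta^\circ\|\pi_\theta)\le\delta kw$.*

**Step 1: a constraint on every sampler.** Fix a sampler and write $Q_\theta$ for its output law. Let $\theta^0,\theta^+,\theta^-$ agree outside coordinate $g$, where they take the indicated values. Then

$$\mu_{\theta^0}=\frac{Z_{\theta^+}}{Z_{\theta^0}}\sqrt{\mu_{\theta^+}\mu_{\theta^-}}\le e^{w^2/(8G)}\sqrt{\mu_{\theta^+}\mu_{\theta^-}}$$

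pointwise, and likewise for $\nu$. Multiply these inequalities over the $2n$ inputs. Then sum against the conditional probability that the output lies in a set $A$. The Cauchy–Schwarz inequality and $nw^2\le G$ give

$$Q_{\theta^0}(A)\le e^{1/4}\sqrt{Q_{\theta^+}(A)\,Q_{\theta^-}(A)}\le Q_{\theta^+}(A)+Q_{\theta^-}(A).\tag{4.3}$$

This bound has no additive error, so it remains informative for very rare events. That is what rules out samplers that search for a well-sampled gadget.

**Step 2: the target violates the constraint.** Let $A_g$ be the set of points $\zeta$ satisfying two conditions: $o_g$ is the unique center nearest to $\zeta$, and the projection of $\zeta-o_g$ onto $\mathbb R^m$ is at distance less than $\sqrt\lambda/4$ from an interior site. These sets are disjoint. Put

$$U_\theta=\bigcup_{g:\theta_g=0}A_g,\qquad W_\theta=\bigcup_{g:\theta_g\ne0}A_g.$$

Draw $(x,y)\sim\pi_\theta^\circ$, say from gadget $g$, and let $\zeta=(x+y)/2+\xi$. Call the draw *bad* in any of the following cases.

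- Exactly one of $x,y$ is an end. This has probability at most $w$.
- The point $x=y$ is an end and $|\xi_1|\ge\sqrt\ell/2$. This has probability at most $2e^{-\ell}=2w$.
- Both $x$ and $y$ are interior, and the projection of $\xi$ onto $\mathbb R^m$ has norm at least $\sqrt\lambda/4$. For large $\lambda$, this has probability at most $\delta kw/2$.
- The center $o_g$ is not the unique center nearest to $\zeta$. By (4.2), for large $C_1$ this has probability at most
$$\sum_{g'\ne g}e^{-4(\|o_g-o_{g'}\|/2-\sqrt V)_+^2}\le e^{4V}\sum_{g'\ne g}e^{-\|o_g-o_{g'}\|^2/2}\le w.$$

For large $k_0$, a draw is therefore bad with probability at most $\delta kw$. We may also assume $\ell\ge\lambda$, since $\ell\ge\log k_0$.

By Lemma 8(b), no midpoint $(p_i+p_{i+1})/2$ equals any $p_j$. Both lie in $\frac12\mathbb Z^m$, so they are at distance at least $1/2$. Hence, for a draw from gadget $g$ that is not bad, $\zeta$ lies in no $A_{g'}$ with $g'\neq g$, and $\zeta\in A_g$ exactly when $x=y$ is interior. The latter requires $\theta_g=0$.

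With $\theta$ uniformly distributed, it follows that

$$M^\circ_\theta(W_\theta)\le\delta kw,\qquad \mathbb E_\theta M_\theta^\circ(U_\theta)\ge\frac{(k-1)w}9-\delta kw\ge\Big(\frac1{10}-\delta\Big)kw.$$

**Step 3: comparison.** Apply (4.3) to $A_g$, average over $\theta$, and sum over $g$. This gives $\mathbb E_\theta Q_\theta(U_\theta)\le\mathbb E_\theta Q_\theta(W_\theta)$. Let $h=\max_\theta H^2(Q_\theta,M_\theta^\circ)$. Two uses of (2.1) yield

$$\Big(\frac1{10}-\delta\Big)kw\le2\,\mathbb E_\theta Q_\theta(U_\theta)+2h\le2\,\mathbb E_\theta Q_\theta(W_\theta)+2h\le4\delta kw+6h.$$

Thus $h\ge kw/64$. Lemma 10 and data processing give $H^2(M_\theta^\circ,M_\theta)\le\delta kw$. So for some $\theta$,

$$H^2(Q_\theta,M_\theta)\ge\big(1/8-\sqrt\delta\big)^2kw\ge kw/120.$$

**Step 4: removing the atoms.** Replace each atom by the uniform distribution on a ball of small radius $\epsilon$. By (2.2), the correspondingly smeared version of $\pi_\theta$ is optimal for the cost given by squared distances between the centers of these balls. This cost converges uniformly to the true cost as $\epsilon\to0$.

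By Section 2.2, the relative entropy of the smeared plan with respect to the true optimal plan therefore tends to zero. The true midpoint law then converges to $M_\theta$ in total variation. A sampler for the smeared marginals gives one for the atomic marginals by perturbing its inputs. Letting $\epsilon\to0$ proves the bound for marginals of finite entropy. □

### 4.3 Proof of Lemma 10

We construct positive weights $a,b$ on the sites such that $\Gamma(x,y)=a(x)b(y)e^{-\|x-y\|^2}$ equals $Z_\theta\pi_\theta^\circ$ on the support $E$ of $\pi^\circ_\theta$, and

$$\Gamma(E^c)\le2\delta kwG.\tag{4.4}$$

To see that this suffices, let $\bar\Gamma$ be $\Gamma$ normalized to mass one. By (2.2), $\log(\pi_\theta/\bar\Gamma)$ is a function of $x$ plus a function of $y$. It therefore has the same integral under $\pi_\theta^\circ$ and $\pi_\theta$. Hence

$$\mathrm{KL}(\pi_\theta^\circ\|\pi_\theta)=\mathrm{KL}(\pi^\circ_\theta\|\bar\Gamma)-\mathrm{KL}(\pi_\theta\|\bar\Gamma)\le\log\Big(1+\frac{\Gamma(E^c)}{Z_\theta}\Big)\le\delta kw.$$

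Put $c_{ij}=\|z_i-z_j\|^2$. Lemma 8(c) gives $c_{0j}\ge\ell+c_{1j}$ and $c_{jk}\ge\ell+c_{j,k-1}$ for interior $j$, as well as $c_{0k}\ge2\ell+c_{1,k-1}$. Together with Lemma 8(b), this gives

$$c_{ij}\ge\sum_{l=i}^{j-1}c_{l,l+1}+2\lambda(j-i-1-\beta_{ij})\qquad(i<j),\tag{4.5}$$

where $\beta_{ij}$ is the number of ends among $i,j$.

*State $0$.* Let $a_i=b_i$ be the square root of the mass that $\gamma_0$ gives to $(z_i,z_i)$. For distinct interior $i,j$, we have $\Gamma_{ij}\le we^{-\lambda|i-j|}$. By the bounds on $c_{0j}$, $c_{jk}$ and $c_{0k}$, the off-diagonal entries involving an end sum to at most $Cw$.

*State $+$.* Put $u_i=\sum_{l<i}(c_{l,l+1}+\lambda)$ and $\tau=\sqrt{we^{-\lambda}}$. Set

$$a_i=\tau e^{-u_i}\ \ (i<k),\qquad b_j=\tau e^{u_j}\ \ (j>0),\qquad b_0=1/a_0,\qquad a_k=1/b_k.$$

Then $\Gamma_{00}=\Gamma_{kk}=1$ and $\Gamma_{i,i+1}=w$, as required. For $i<k$ and $j>0$,

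$$\Gamma_{ij}=we^{u_j-u_i-c_{ij}-\lambda}\le we^{-\lambda|j-i-1|+2\lambda\beta_{ij}}.$$

For $j>i$ this is (4.5), and for $j\le i$ it follows from $u_i-u_j\ge\lambda(i-j)$. Since $c_{01}=c_{k-1,k}=\ell$, the remaining entries satisfy

$$\Gamma_{i0}\le we^{-\lambda i},\qquad\Gamma_{ki}\le we^{-\lambda(k-i)}\qquad(0<i<k),\qquad\Gamma_{k0}\le w.$$

*State $-$.* Exchange the weights $a$ and $b$ of state $+$.

In each state, the mass inside a gadget but outside $E$ is at most $2kw/(e^\lambda-1)+C(\lambda)w$. This is at most $\delta kw$ once $\lambda$, and then $k_0$, are large.

It remains to bound the mass between gadgets. By Lemma 8(a) and (4.1), all weights are at most $e^{CV}$. Sites in gadgets $g\ne g'$ have squared distance at least $\|o_g-o_{g'}\|^2/2-V$. By (4.2), the mass from gadget $g$ to all other gadgets is at most

$$(k+1)^2e^{(2C+1-C_1)V}\le e^{-V}\le w\le\delta kw$$

for large $C_1$. This proves (4.4). □

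### 4.4 Proof of Lemma 8

We stretch a Hilbert curve so that its folds separate, and then take a cheapest chain along it.

**The curve.** Fix an integer $T\ge1$. The discrete Hilbert curve (Sagan, 1994, Chapter 2) lists $\{0,\dots,2^T-1\}^m$ from $0$ to $(2^T-1)e_1$. Consecutive points are lattice neighbors, and each dyadic subcube is listed without interruption.

Put $h_j=\lceil2^{mj/2}\rceil$. Define $\sigma(0)=0$ and $\sigma(i)-\sigma(i-1)=h_j$, where $2^j$ is the largest power of two dividing $i$. Apply $\sigma$ to each coordinate and join consecutive points by segments. The resulting curve lies in a cube of side

$$\sigma(2^T-1)=\sum_{j<T}2^{T-1-j}h_j\le\begin{cases}T2^T,&m=2,\\ C2^{3T/2},&m=3.\end{cases}\tag{4.6}$$

Call the part of the curve corresponding to a dyadic cube of side $2^j$ a *$j$-piece*. Its length $\Lambda_j$ satisfies $\Lambda_0=0$ and $\Lambda_j=2^m\Lambda_{j-1}+(2^m-1)h_{j-1}$. Hence $2^{mj}-1\le\Lambda_j\le4\cdot2^{mj}$.

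**Arcs and chords.** We claim that two points of the curve at Euclidean distance $\rho$ are at arc distance

$$s\le2\rho+32\rho^2.\tag{4.7}$$

Let $j\ge0$ be least with $h_j>\rho$. Then $\Lambda_j\le32\rho^2$, which proves the claim if $j\ge T$.

Suppose $j<T$. Consider the coordinatewise map that equals $b$ on $[\sigma(b2^j),\sigma((b+1)2^j-1)]$ and is linear between these intervals. It is $1/h_j$-Lipschitz. It sends the curve onto a self-avoiding lattice path, with $j$-pieces going to vertices and the segments between them going to edges.

The images of our two points are at distance less than $1$, while disjoint closed lattice edges are at distance at least $1$. So there are two cases. In the first, both points lie on one connecting segment, and $s=\rho$. In the second, the arc between them consists of part of one $j$-piece and parts of at most two adjacent connecting segments. These segments leave the bounding box of the piece in different signed coordinate directions, so each of the two parts has length at most $\rho$. Thus $s\le2\rho+\Lambda_j$, which proves (4.7).

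**The chain.** Dilate the curve by $192$, so that (4.7) becomes $s\le2\rho+\rho^2/6$. Consider sequences of integer points of the curve that lead from its start to its finish, and charge $\rho^2+2$ for a step of length $\rho$. Let $p_1,\dots,p_{k-1}$ be a cheapest such sequence.

Property (c) holds by the choice of start and finish. Property (b) says that jumping directly from $p_i$ to $p_j$ is no cheaper.

A step of length $\rho$ can be replaced by $s$ unit steps along the curve. Therefore $\rho^2+2\le3s\le6\rho+\rho^2/2$. This gives $\rho\le12$, which is (a), and also $s\le48$.

The number of steps is thus at least $1/48$ of the length of the curve. It is at most that length, because each step costs at least $3$. So $k\asymp2^{mT}$, and (d) follows from (4.6). Choosing $T$ appropriately completes the proof. □

## 5 PROOF OF THEOREM 6

Let $S(\mu,\nu)$ be the value of (1.1) after dilation, which is $\eta$ times the original value. It suffices to bound $\mathbb E S(\hat\mu_n,\nu)-S(\mu,\nu)$ by the right side of (3.1) for arbitrary, possibly atomic, $\mu,\nu$. We can then replace one marginal at a time, conditioning on the other sample.

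Let $\pi$ be the optimal plan and $\pi_x$ its conditional law given $x$. Partition $\mathbb R^d$ into the cubes $I_a=\sqrt t\,(a+[0,1)^d)$, $a\in\mathbb Z^d$. Call a product of two cubes a *block*, and put $K=(\eta/t)^{d/2}$.

We use two lemmas, both proved at the end of this section. The first says that although there are about $K^2$ blocks, $\pi$ behaves as if it charged only $K$ of them.

**Lemma 11.** *For $\alpha\in\{1/4,1/2\}$, $\ \sum_B\pi(B)^\alpha\lesssim K^{1-\alpha}$, where the sum is over blocks.*

The second says that fluctuations within a block have a cost that is bounded independently of the number of samples in it.

**Lemma 12.** *Let $q_1,\dots,q_N$ be iid random probability densities with respect to a probability measure $\beta$. Suppose that $1/\kappa\le q_i\le\kappa$ and $\mathbb Eq_i=1$ pointwise. Then, with the supremum over bounded functions,*

$$\mathbb E\sup_v\sum_{i=1}^N\big[\beta(v)-\log\beta(q_ie^v)\big]\le\kappa^4.$$

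**Decomposition.** Let $(f,g)$ and $(\hat f,\hat g)$ be the potentials for $(\mu,\nu)$ and $(\hat\mu_n,\nu)$, and put $v=\hat g-g$. The marginal constraints in (2.2) give $\hat f(x)=f(x)-\log\pi_x(e^v)$. They also give $\hat g(y)=\|y\|^2-\phi(y)$, where $\phi\in\mathcal F_{\sqrt\eta}$ for a suitable choice of the additive constant. Since $\mathbb E\hat\mu_n(f)=\mu(f)$,

$$\mathbb ES(\hat\mu_n,\nu)-S(\mu,\nu)=\mathbb E\Big[\nu(v)-\frac1n\sum_{i=1}^n\log\pi_{x_i}(e^v)\Big].\tag{5.1}$$

Draw auxiliary points $y_i'\sim\pi_{x_i}$, conditionally independently, so that the pairs $(x_i,y_i')$ are iid from $\pi$. Let $B_i$ be the block containing the $i$th pair, and let $J_i$ be the cube containing $y_i'$. Let $N_B$ be the number of pairs in $B$, and let $\nu_B$ be the second marginal of $\pi(\cdot\mid B)$.

The function $v$ depends only on $x_1,\dots,x_n$. By Jensen's inequality, replacing $\pi_{x_i}$ with $\pi_{x_i}(\cdot\mid J_i)$ can therefore only increase (5.1). So (5.1) is at most $\mathbb E[\mathrm I]+\mathbb E[\mathrm{II}]$, where

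$$\mathrm I=\sum_B\Big(\pi(B)-\frac{N_B}n\Big)\nu_B(v),\qquad \mathrm{II}=\frac1n\sum_B\sum_{i:B_i=B}\big[\nu_B(v)-\log\pi_{x_i}(e^v\mid J_i)\big].$$

**Between blocks.** The deterministic part $\|y\|^2-g(y)$ of $v$ contributes zero to $\mathbb E[\mathrm I]$. Hence

$$\mathbb E[\mathrm I]\le\mathbb E\sup_{\phi\in\mathcal F_{\sqrt\eta}}Z_\phi,\qquad Z_\phi=\sum_B\Big(\frac{N_B}n-\pi(B)\Big)\nu_B(\phi).$$

Passing to a $t$-net of $\mathcal F_{\sqrt\eta}$ changes this expectation by at most

$$t\sum_B\mathbb E\Big|\frac{N_B}n-\pi(B)\Big|\le t\sum_B\sqrt{\pi(B)/n}\lesssim t\sqrt{K/n},$$

by Lemma 11. By Hoeffding's inequality, $Z_\phi-Z_{\phi'}$ is subGaussian with scale $\|\phi-\phi'\|_\infty/\sqrt n$. Chaining down to scale $t$ (Vershynin, 2018, Section 8.1) and Theorem 2 give

$$\mathbb E[\mathrm I]\lesssim t\sqrt{K/n}+\frac1{\sqrt n}\int_t^{2\eta}(\eta/u)^{d/4}\,\mathrm du.$$

The first term is dominated by the part of the integral over $[t,2t]$.

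**Within blocks.** Let $B=I\times J$ and $x,x'\in I$. The density of $\pi_x(\cdot\mid J)$ with respect to $\pi_{x'}(\cdot\mid J)$ is proportional to $e^{2\langle x-x',y\rangle}$. It therefore lies in $[1/\kappa,\kappa]$, where $\kappa=e^{2dt}$.

Condition on $B_1,\dots,B_n$. The measures $\pi_{x_i}(\cdot\mid J)$ with $B_i=B$ are then iid with mean $\nu_B$, and their densities with respect to $\nu_B$ satisfy the hypotheses of Lemma 12. Each occupied block thus contributes at most $\kappa^4/n$ in expectation. By Lemma 11,

$$\mathbb E[\mathrm{II}]\le\frac{\kappa^4}n\sum_B\big(1\wedge n\pi(B)\big)\le\frac{\kappa^4}{n^{3/4}}\sum_B\pi(B)^{1/4}\lesssim e^{8dt}(K/n)^{3/4}.$$

Since $K\le\eta^{d/2}$, this proves Theorem 6, given the two lemmas.

*Proof of Lemma 11.* Put $P(a,b)=\pi(I_a\times I_b)$. The density $p$ in (2.2) satisfies

$$p(x,y)\,p(x',y')=e^{2\langle x-x',\,y-y'\rangle}\,p(x,y')\,p(x',y).$$

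Suppose $x\in I_a$, $y\in I_b$, $x'\in I_{a+h}$ and $y'\in I_{b-h}$, with $\|h\|\ge5\sqrt d$. The exponent is then at most $2t(-\|h\|^2+2\sqrt d\,\|h\|+d)\le-\|h\|^2$. Integrating gives

$$P(a,b)\,P(a+h,b-h)\le e^{-\|h\|^2}P(a,b-h)\,P(a+h,b).$$

For $z\in\mathbb Z^d$, let $P_z$ be the maximum of $P(a,b)$ over $a+b=z$, and let $(a,b)$ attain it. Then $P(a+h,b-h)\le P_z$ for all $h$. For $\|h\|\ge5\sqrt d$ we also get

$$P(a+h,b-h)^2\le e^{-\|h\|^2}P_{z-h}P_{z+h}.$$

Summing over $z$ and $h$ and applying the Cauchy–Schwarz inequality,

$$\sum_B\pi(B)^\alpha\lesssim\sum_zP_z^\alpha+\sum_he^{-\alpha\|h\|^2/2}\sum_z(P_{z-h}P_{z+h})^{\alpha/2}\lesssim\sum_zP_z^\alpha.$$

Only $O(K)$ of the $P_z$ are nonzero, and they sum to at most one. Hölder's inequality finishes the proof. □

*Proof of Lemma 12.* Let $\tilde q_1,\dots,\tilde q_N$ be any probability densities whose average is identically one. The Gibbs variational principle gives $\log\beta(q_ie^v)\ge\beta(\tilde q_iv)-\mathrm{KL}(\tilde q_i\|q_i)$. The supremum is therefore at most $\sum_i\mathrm{KL}(\tilde q_i\|q_i)$.

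Let $\bar q$ be the average of the $q_i$, and put $\epsilon_i=\beta\big(q_i(1-1/\bar q)_+\big)$. The average of the $\epsilon_i$ is

$$\bar\epsilon=\beta((\bar q-1)_+)=\beta((1-\bar q)_+),$$

and $\epsilon_i\le\kappa\bar\epsilon$. Choose

$$\tilde q_i=q_i\min(1,1/\bar q)+\frac{\epsilon_i}{\bar\epsilon}(1-\bar q)_+,$$

omitting the last term if $\bar\epsilon=0$. These are probability densities with average one, and $|\tilde q_i-q_i|\le\kappa|\bar q-1|$.

Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(\tilde q_i\|q_i)\le\kappa^3\beta((\bar q-1)^2)$. Since $\mathbb E(\bar q-1)^2\le\kappa/N$ pointwise, summing over $i$ proves the lemma. □

## 6 CONCLUSION

We determined the minimax error of sampling from a Schrödinger bridge for $d=3$ and $d\ge5$, and determined it up to logarithms for $d=2,4$. The plug-in sampler attains these bounds. Asking for one intermediate position instead of a whole path does not make the problem easier.

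We have not closed the logarithmic gaps in dimensions two and four, and we have not treated $d=1$. Our hard instances are also very irregular, so faster rates may hold when the densities are bounded above and below. Finally, Corollary 5 covers adaptive stopping only at constant accuracy. It remains open whether a bound on the *expected* number of samples permits error of order $r_{n,\eta}^2$, up to logarithms.
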